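# How Much of a Cyclic CP-Net Fits in a Compact Value Function?

Claude

*Autonomous unpublished manuscript*

## Abstract

Every acyclic CP-net can be compiled into a generalized additive (GA) value function over its CP-families. We study how much of a consistent *cyclic* CP-net survives compilation. Tables may be partial, and a preference counts as kept only if it holds in every context. We prove three results. (1) For every digraph and every choice of factors, we give an exact formula for the worst-case fraction of table rows that can be kept, averaged over variables, when arbitrary finite domains are allowed. (2) On a hereditary class of digraphs of bounded in-degree, again with arbitrary finite domains, bounded factors can keep almost all statements if and only if deleting few vertices leaves bounded strong components. (3) For every ε > 0 there are arbitrarily large consistent nets with n variables, and with degrees and domain sizes bounded in terms of ε, on which factors of size $n^{c(\varepsilon)}$ keep at most a 1/2 + ε fraction of the statements. An additive function always keeps half.

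## 1 INTRODUCTION

A traveler can easily say that she prefers a direct flight when flying at night. A system that sorts thousands of flights for her needs a number for each flight. Brafman, Domshlak and Kogan [4] connected the two by compiling qualitative statements into a value function with small factors. Their theorems assume acyclic dependencies. They close by asking whether consistent cyclic networks also have compact value functions, and which properties of the graph make a compact decomposition possible.

A counterexample to exact compilation would leave the practical question open. A system could set aside one statement in a thousand and compile the rest. We therefore ask how large a part of the user's information a compact function can keep.

Our first contribution (Sections 3.1 and 3.2) identifies the graph property that controls this loss for CP-nets over arbitrary finite domains. One obvious method is to give up on some variables, so that the others form small strong components. When loss is counted in table rows, this method is optimal in the worst case on every graph. When loss is counted in single statements, on hereditary classes of bounded in-degree, it achieves arbitrarily small loss whenever any method does.

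Our second contribution (Section 3.3) shows that the loss can be as large as possible, even with bounded domains and degrees. There are consistent nets of linear size on which factors with polynomially many variables do essentially no better than an additive function.

All lower bounds are unconditional. They use partially specified tables, as permitted in [4]. They also apply to TCP-nets, which include CP-nets. Section 4 presents the main tools, and the appendix contains all proofs.

## 2 FORMAL BACKGROUND

### 2.1 CP-NETS: STATEMENTS AND ROWS

Let $G$ be a loopless digraph on a set $V$ of variables with finite domains. An *outcome* assigns a value to every variable. For $C\subseteq V$, let $F_C$ consist of $C$ and all parents of its members. Thus $F_{\{q\}}$ is the CP-family of $q$.

A *CP-net on $G$* is a set of *statements* $u:x\succ x'$. Here $x,x'$ are distinct values of a variable $q$, and $u$ assigns values to some of its parents. In any outcome that agrees with $u$, changing $q$ from $x'$ to $x$ is an *improving flip*. The net is *consistent* if there is no cycle of improving flips. Equivalently, some real function on outcomes increases along every improving flip.

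For an assignment $u$ to all parents of $q$, the *row* of $q$ at $u$ is the transitive closure of the comparisons that apply under $u$. In a consistent net every row is a strict partial order.

Cycles in $G$ arise naturally. Our traveler's preferred airline may depend on the departure time, while her preferred time depends on the airline.

### 2.2 VALUE FUNCTIONS AND PARTIAL COMPILATION

For a family $\mathcal H$ of subsets of $V$, an *$\mathcal H$-function* has the form
$$v(o)=\sum_{H\in\mathcal H}v_H(o|_H).$$
The sets $H$ are its *factors*. The function is *$k$-GA* if all factors have at most $k$ variables. We place no restriction on the number of factors, their position in $G$, or the size of the numbers.

A function *respects* a statement if it increases strictly along every flip sanctioned by that statement. It respects the row at $u$ if it respects every comparison in that row under the condition $u$.

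## 3 GA-DECOMPOSITION OF CYCLIC CP-NETS

We begin with what can always be done. The first part of the following lemma applies the lexicographic weighting behind Theorem 3 of [4] to strong components.

**Lemma 1.** *Let $N$ be a consistent CP-net on $G$.*

1. *For every $S\subseteq V$, some function whose factors are the sets $F_C$, for $C$ a strong component of $G[S]$, respects all statements about variables in $S$.*
2. *Some 1-GA function respects at least half of the statements of $N$.*

### 3.1 ROWS, ON ARBITRARY GRAPHS

**Definition 1.** A set $S\subseteq V$ is *$\mathcal H$-covered* if, for every strong component $C$ of $G[S]$, some member of $\mathcal H$ contains $F_C$. For a probability vector $w$ on $V$, put
$$\alpha_{\mathcal H}(G,w)=\max\{w(S): S\text{ is }\mathcal H\text{-covered}\}.$$
The *row score* of $v$ is $\sum_q w_q\cdot(\text{fraction of the rows of }q\text{ respected by }v)$.

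**Lemma 2.** *Suppose $G[C]$ is strongly connected, possibly a single vertex. There is a consistent net $N_C$ on $G$, with statements only about $C$, such that every GA function respecting all its statements has a factor containing $F_C$.*

**Corollary 3.** *Every consistent CP-net on $G$, over arbitrary finite domains, is fully respected by some $\mathcal H$-function if and only if $V$ is $\mathcal H$-covered.*

Corollary 3 settles exact compilation. One might still hope to avoid its obstruction by dropping a few rows from each table. The next theorem shows that, in the worst case, this is no better than dropping whole tables.

**Theorem 4.** *Every consistent CP-net on $G$ has an $\mathcal H$-function of row score at least $\alpha_{\mathcal H}(G,w)$. Conversely, for every $G$ and $\varepsilon>0$ there is a consistent net on $G$, with finite domains depending on $G$ and $\varepsilon$, on which every $\mathcal H$-function has row score at most $\alpha_{\mathcal H}(G,w)+\varepsilon$. The same net works for all $\mathcal H$ and $w$.*

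For example, exact compilation on a directed $n$-cycle can require a factor containing all $n$ variables. With uniform weights, the CP-families still guarantee row score $1-1/n$.

To relate this to earlier work, recall that CP-nets can be read as games [1]. Value functions then become generalized ordinal potentials. Babichenko and Tamuz [2] show that *exact* potentials of graphical games split over cliques, and Corollary 3 shows how much larger the factors must be for ordinal information. Kaznatcheev, Cohen and Jeavons [12] study minimal factored representations of a given flip graph, mainly for pairwise Boolean functions.

The journal version [3] of [4] shows that item-level comparisons can destroy compactness. To our recollection it also observes that CP-families can fail for cyclic nets, and we claim no novelty for that fact.

### 3.2 STATEMENTS, ON GRAPHS OF BOUNDED IN-DEGREE

A row is lost as soon as one of its comparisons fails. We now count statements one at a time.

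**Definition 2.** A class $\mathcal G$ of digraphs is *directed-hyperfinite* if for every $\varepsilon>0$ there is a $K$ with the following property. From each $G\in\mathcal G$ one can delete at most an $\varepsilon$ fraction of the vertices so that all remaining strong components have at most $K$ vertices.

This is hyperfiniteness [5] with strong components in place of connected components. Acyclic digraphs have the property, and so do planar digraphs [13].

**Theorem 5.** *Let $\mathcal G$ be a class of digraphs of bounded in-degree, closed under induced subgraphs. The following are equivalent.*

*(a) For every $\varepsilon>0$ there is a $k$ such that every consistent CP-net on a member of $\mathcal G$, over arbitrary finite domains, has a $k$-GA function respecting at least a $1-\varepsilon$ fraction of its statements.*

*(b) $\mathcal G$ is directed-hyperfinite.*

*If (b) fails, then (a) fails already for nets in which each condition mentions a single parent.*

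### 3.3 BOUNDED DEGREES AND BOUNDED DOMAINS

The hard nets above have domains that grow with the graph. Our last theorem removes this feature and makes the loss optimal.

**Theorem 6.** *For every $\varepsilon>0$ there are constants $\Delta$ and $c>0$, and consistent CP-nets with arbitrarily large numbers $n$ of variables, such that:*

1. *all domain sizes, in-degrees and out-degrees are at most $\Delta$, and every condition assigns all parents;*
2. *every GA function with factors of at most $n^c$ variables respects at most a $1/2+\varepsilon$ fraction of the statements.*

These nets have $O(n)$ statements, and some value function respects all of them. Yet improving on the additive guarantee of Lemma 1 by more than $\varepsilon$ requires a factor table with over $2^{n^c}$ entries.

The PSPACE-completeness of consistency [9] is evidence against compact *exact* representations, but it gives no such gap. The threshold 1/2 recalls the approximation resistance of ordering problems [11]. That result concerns algorithms and assumes the Unique Games Conjecture. Here the desired function does not exist.

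## 4 METHOD

The lower bounds in Theorems 5 and 6 rest on two tools. The first exploits a tension. If a parent can make its child move back and forth through several values, then the parent's flips must be worth more than the child's. But small factors cannot sharply detect whether at least one of many disjoint sets of ancestors is active. Together, these facts force an endless increase in the worth of flips.

**Definition 3.** A *gear tree* for $v$ is a rooted tree whose nodes are disjoint sets of variables, together with a fixed assignment, the *setting*, to some further variables.

- Each node has a list of *registers* with values in $\{0,\dots,4\}$, and an *encoding* of register vectors as assignments to its variables. The node is even or odd according to the sum of its registers.
- Each non-root node *drives* a register of its neighbor toward the root. No register has two drivers. One driven register of the root is *marked*.
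- Consider outcomes that agree with the setting and encode register vectors at all nodes. On these, $v$ must be strictly increasing in each driven register when its driver is even, and strictly decreasing when its driver is odd.

**Definition 4.** Let $\mathcal F$ be a family of gear trees and let $T\in\mathcal F$. A *continuation* of $T$ is obtained as follows. Choose a node $p$ of depth $s$ in the branch that drives the marked register, and partition its variables into $h\le 4^{s-2}$ parts. For each part, choose a member of $\mathcal F$ rooted at that part, with the registers and the restricted encoding of $p$. These $h$ trees must mark the same register. The variables in their non-root nodes and settings are called *new*. They must lie outside $T$ and its setting, and no variable may be new in two of the trees.

**Lemma 7.** *Let $\mathcal F$ be a nonempty finite family of gear trees for a $k$-GA function. If every member has $m$ continuations with pairwise disjoint sets of new variables, then $m\le 5k^2$.*

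The proof uses the Nisan–Szegedy argument for the approximate degree of OR [15].

The second tool finds uniform structure among the respected statements. It is a quantitative relative of the random sparse covers of Feder and Vardi [6].

Let $\mathcal A$ be a nonempty finite set of *hyperarcs* on a finite set $Q$. Each has a head and a set of other vertices, its tails. In a *random $(M,D)$-lift*, every pair $(a,z)\in\mathcal A\times[M]$ receives $D$ independent *options*. An option gives the head of $a$ the label $z$, and gives each tail an independent uniform label in $[M]$.

Suppose the options are colored from a finite set $\Gamma$, and each color has a score in $[0,1]$. Add a symbol $*$ of score 0. A vector $\kappa\in(\Gamma\cup\{*\})^{\mathcal A}$ is *closed* if there are nonempty sets $Z_q\subseteq[M]$, for $q\in Q$, with the following property. Whenever $\kappa_a\ne *$ and $z\in Z_{\mathrm{head}(a)}$, some option of $(a,z)$ has color $\kappa_a$ and gives each tail $p$ a label in $Z_p$.

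**Lemma 8.** *Given $Q$, $\mathcal A$, the scored colors and $\eta>0$, the following holds for every sufficiently large fixed $D$, with probability tending to 1 as $M\to\infty$. Every coloring of the options with mean score $\sigma$ has a closed vector with mean score at least $\sigma-\eta$.*

## 5 CONCLUSION

For CP-nets over arbitrary finite domains, compact compilation is governed by the cost of breaking large strong components. This cost gives the exact worst-case loss in rows. On hereditary classes of bounded in-degree, it also decides whether the loss in statements can be made negligible. In general, consistency does not help a compact function keep substantially more than half of the statements.

Several questions remain. Does Theorem 6 hold for binary variables, for complete tables, or for factors of linear size? Is there an exact formula for statements? What changes if a statement need only hold in most contexts?

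## APPENDIX: PROOFS

### A.1 EXACT COMPILATION AND ROWS

**Proof of Lemma 1.** Let $v_0$ respect all of $N$. List the strong components $C_1,\dots,C_t$ of $G[S]$ in topological order. Obtain $v_i$ from $v_0$ by fixing the variables outside $F_{C_i}$ arbitrarily. An improving flip in $C_i$ strictly increases $v_i$ and leaves $v_j$ unchanged for $j<i$. Hence $\sum_i\delta^i v_i$ works for sufficiently small $\delta>0$.

For the second part, give each variable an injective unary term and an independent random sign. Each statement is respected with probability 1/2. ∎

**Proof of Lemma 2.** The net computes a parity, records it, and erases its work. Take a closed walk $q_0\to\dots\to q_t\to q_0$ in $G[C]$ that visits all of $C$. If $C=\{q_0\}$, put $t=0$.

Values are tuples. Every variable in $F_C$ has a *data bit*, which no statement changes. Assign each data bit to one index $i$ such that its variable lies in $F_{\{q_i\}}$. Let $\beta_i$ be the sum modulo 2 of the bits assigned to $i$.

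The variable $q_0$ also holds a flag $f\in\{0,1\}$ and a cell $c_0\in\{\bot,0\}$. For $1\le i\le t$, the variable $q_i$ holds a cell $c_i\in\{\bot,0,1\}$. With the convention $\bot+\beta=\bot$, the improving flips are:

1. change $c_0$ from $\bot$ to 0;
2. for $i\ge1$, change $c_i$ to $c_{i-1}+\beta_i$ if these differ;
3. if $c_0=0$ and $c_t+\beta_0=1-f$, change $(f,c_0)$ to $(1-f,\bot)$.

Each flip changes one variable and depends only on its CP-family.

Consider an improving cycle. If it contains no flip of type 3, then $c_0$ is constant, and by induction so is every cell. This is impossible. Otherwise $f$ changes in both directions, so $c_t$ takes both values 0 and 1. A cell that changes during a cycle has each of its values written during that cycle. Hence $c_{t-1},\dots,c_0$ all take both values 0 and 1, which is impossible for $c_0$. So the net is consistent.

Let $o(b,f)$ be the outcome with data $b$, flag $f$ and all cells $\bot$, with any other variables fixed. Let $\pi(b)$ be the parity of $b$. Filling the cells in order, applying flip 3, and clearing the cells leads from $o(b,1-\pi(b))$ to $o(b,\pi(b))$. Thus every $v$ respecting the net satisfies
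$$\sum_{b,f}(-1)^{f+\pi(b)}v(o(b,f))>0.$$
As in the parity bound of [14], a factor that omits a variable of $F_C$ contributes zero to this sum. ∎

The *product* of nets on $G$ gives each variable one component per net. A flip changes one component according to the statements of the corresponding net. A product of consistent nets is consistent, because we can add their value functions.

Let $N^*$ be the product of all the nets $N_C$. Fixing all components but one and applying Lemma 2 gives:

(†) *If an $\mathcal H$-function respects all statements of $N^*$ about $S$, then $S$ is $\mathcal H$-covered.*

Corollary 3 follows from (†) and Lemma 1.

**Proof of Theorem 4.** Lemma 1 gives the first claim. For the second we use the density Hales–Jewett theorem [8], in the manner of Verbitsky's parallel repetition theorem [16]. It states that for every finite alphabet $\Omega$ and every $\delta>0$, there is an $m$ such that every subset of $\Omega^m$ of density at least $\delta$ contains a *line*. A line is the image of a map $\iota:\Omega\to\Omega^m$ that copies its argument into a fixed nonempty set of coordinates and is constant on the others.

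Let $\Omega$ be the outcome set of $N^*$, take $\delta=\varepsilon2^{-|V|}$, and let $N$ be the product of $m$ copies of $N^*$. Let $v$ be an $\mathcal H$-function. For $o\in\Omega^m$, let $S(o)$ be the set of variables whose row at $o$ is respected by $v$. The row score is the mean of $w(S(o))$.

Suppose $\{o:S(o)=S\}$ has density at least $\delta$, and take a line $\iota$ in it. The map $\iota$ acts on each variable separately, so $v\circ\iota$ is an $\mathcal H$-function. Let $o\to o'$ be an improving flip of $q\in S$ in $N^*$. By transitivity, the row of $q$ at $\iota(o)$ ranks its value in $\iota(o')$ above its value in $\iota(o)$. This row is respected, so $v(\iota(o'))>v(\iota(o))$. By (†), $S$ is $\mathcal H$-covered.

Consequently $S(o)$ is $\mathcal H$-covered for all but an $\varepsilon$ fraction of outcomes, which proves the bound. ∎

### A.2 PROOF OF LEMMA 7

Let $\nu$ be the distribution of a uniform element of $\{t,t+1\}$, where $t$ is uniform in $\{0,1,2,3\}$.

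For $T\in\mathcal F$, impose its setting and draw all registers of its non-root nodes independently from $\nu$. Consider the expected absolute change in $v$ when the marked register rises by one. Let $A(T)$ be the maximum of this expectation over the initial register vectors of the root and over the values of all remaining variables.

Choose $T$, together with maximizing values, attaining $A=\max_{T'\in\mathcal F} A(T')$. Since the marked register is driven, $A>0$. Suppose that $m>5k^2$.

*Switching on a continuation.* Also draw independently from $\nu$ the non-root registers of all trees in the $m$ continuations. For $U\subseteq[m]$, overwrite the new variables of the continuations in $U$ by their settings and encodings. Let $\Delta_U$ be the resulting change in $v$ when the marked register of $T$ rises. Put
$$P(U)=\mathbb E[\operatorname{sgn}(\Delta_\emptyset)\,\Delta_U]/A.$$
Each factor meets the new variables of at most $k$ continuations. So $P$ is a polynomial of degree at most $k$ on $\{0,1\}^m$, and $P(\emptyset)=1$.

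Suppose $|P(U)|\le1/2$ for all nonempty $U$. Averaging over sets of equal size gives a univariate polynomial $R$ of degree at most $k$, with $R(0)=1$ and $|R(i)|\le1/2$ for $i=1,\dots,m$. Let $\mu=\max_{[0,m]}|R'|$. Then $\mu\ge1/2$, and $|R|\le1+\mu/2$ on $[0,m]$. Markov's polynomial inequality gives $\mu\le(2k^2/m)(1+\mu/2)$. This implies $m\le5k^2$, contrary to assumption.

Hence some nonempty $U$ has $\mathbb E|\Delta_U|\ge A/2$. Keep this overwriting in force, and choose a continuation in $U$, with parameters $p,s,h$.

*Climbing the tree.* Let $q_0,\dots,q_s=p$ be the path from the root. For $i<s$, let $a_i$ be the register of $q_i$ driven by $q_{i+1}$. Let $a_s$ be the register marked by the continuation.

Define $\Phi_i$ as the expected absolute change in $v$ when $a_i$ rises from a uniform value in $\{0,1,2,3\}$. Here $a_0,\dots,a_{i-1}$ are independent and uniform on $\{0,4\}$, and everything else is distributed as before. Then $\Phi_0\ge A/8$.

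In the expectation defining $\Phi_i$, generate the value $\tau$ of $a_{i+1}$ as a uniform element of a random pair $\{t,t+1\}$. Condition on $t$ and on everything except $\tau$ and the value $y$ of $a_i$. Write $g(y,\tau)$ for the value of $v$. The functions $g(\cdot,t)$ and $g(\cdot,t+1)$ are monotone in opposite directions. Therefore
$$
\begin{aligned}
\sum_{\tau\in\{t,t+1\}}\sum_{y=0}^{3}|g(y+1,\tau)-g(y,\tau)|
&=|g(4,t)-g(0,t)-g(4,t+1)+g(0,t+1)|\\
&\le\sum_{y\in\{0,4\}}|g(y,t+1)-g(y,t)|.
\end{aligned}
$$
Taking expectations gives $8\Phi_i\le2\Phi_{i+1}$. Thus $\Phi_s\ge 2\cdot4^{s-2}A$.

*Splitting the last node.* Carry out the change measured by $\Phi_s$ one part of $p$ at a time. For a given part, condition on everything except the non-root registers of its tree. The conditional expected absolute change is at most $A$, by the definition of $A$. So $\Phi_s\le hA\le4^{s-2}A$, a contradiction. ∎

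### A.3 PROOF OF LEMMA 8

Fix a coloring. For each vector $\kappa$ that is not closed, start with all $Z_q=[M]$. Repeatedly delete a label that violates the closure condition, recording the responsible hyperarc, until some $Z_q$ is empty. List $Q\times[M]$ in order of deletion, with undeleted labels last. Cut this list into $B$ consecutive blocks of nearly equal size.

Choose the constant $B$ so large that, for large $M$, a uniform $z\in[M]^Q$ has its labels in distinct blocks of every list with probability at least $1-\eta/2$. This is possible because the number of lists is bounded, and two given coordinates share a block of a given list with probability at most $\lceil |Q|M/B\rceil/M$.

The *summary* of the coloring records which vectors are not closed. For each of them it also records the block of every label and the responsible hyperarc, if any. There are at most $e^{CM}$ possible summaries, with $C$ independent of $D$.

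Let $e$ be a labeling of the vertices of a hyperarc $a$. Call a color $\gamma\in\Gamma$ *barred at $(a,e)$* if some non-closed $\kappa$ with $\kappa_a=\gamma$ satisfies two conditions:

- the head label of $e$ was deleted on account of $a$;
- all tail labels of $e$ lie in later blocks.

Let $h_a(e)$ be the largest score of an unbarred element of $\Gamma\cup\{*\}$. This function depends only on the summary.

The color of an option is never barred at that option, since the option would have prevented the deletion. So the mean of $h$ over all options is at least $\sigma$.

For a fixed summary, Hoeffding's inequality bounds by $e^{-\eta^2DM/2}$ the probability that this mean exceeds its expectation by $\eta/2$. For large $D$, a union bound covers all summaries. Hence, with probability tending to 1, every coloring satisfies
$$\mathbb E_{a,z}\,h_a(z|_a)\ge\sigma-\eta/2 .$$

It follows that some $z$, with labels in distinct blocks of every list, has $\mathbb E_a h_a(z|_a)\ge\sigma-\eta$. Let $\kappa_a$ be an unbarred element attaining $h_a(z|_a)$. Suppose $\kappa$ is not closed. Since some $Z_q$ was emptied, the earliest label of $z$ in the list for $\kappa$ was deleted, on account of some $a$. Then $\kappa_a$ is barred at $(a,z|_a)$, a contradiction. ∎

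### A.4 PROOF OF THEOREM 5

Let $r\ge1$ bound the in-degrees.

**(b) implies (a).** Let $w_q$ be the number of statements about $q$, and delete the vertices of weight zero. Choose $\Lambda>1$ with $r/\ln\Lambda\le\varepsilon/2$. Give $q$ the level $\lfloor\log_\Lambda w_q+\xi\rfloor$, where $\xi$ is uniform in $[0,1)$. Delete every vertex that has a child of higher level.

An arc $p\to q$ with $w_p<w_q$ contributes at most $w_p\log_\Lambda(w_q/w_p)\le w_q/\ln\Lambda$ to the expected deleted weight. So for some $\xi$ we lose at most an $\varepsilon/2$ fraction of the weight. Every remaining cycle lies within one level.

Within a level, weights differ by a factor less than $\Lambda$. Apply (b) to each level with parameter $\varepsilon/(2\Lambda)$. This loses at most another $\varepsilon/2$ fraction of the weight, and leaves strong components of size at most some $K$. Lemma 1 gives (a) with $k=K(r+1)$.

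**(a) implies (b).** Fix $\gamma>0$. Let $k$ be given by (a) for $\varepsilon=\gamma/(2r\,25^r)$, and put
$$m=5k^2+1,\qquad s=m+\lceil(m+1)/\gamma\rceil,\qquad K=(s+1)(r+1)^s.$$
Let $G\in\mathcal G$ have $n$ vertices and at least one arc. We show that deleting at most $2\gamma n$ vertices leaves strong components of size at most $K$.

*The net.* Take a random lift whose hyperarcs are the arcs of $G$, as in Lemma 8. Use two colors, with scores 0 and 1, and take $\eta=\gamma/(4r)$. The options are arcs on $V\times[M]$. Discard repeated options and options on directed cycles of length at most $n$. Their expected number is bounded as $M\to\infty$. So we can fix a lift that satisfies Lemma 8 and has at most an $\eta$ fraction of discarded options.

A value of $q$ consists of a label in $[M]$ and $r$ registers in $\{0,\dots,4\}$. Associate a different register with each parent. For each retained option $(p,z)\to(q,z')$, include the following statements. When $p$ has label $z$ and $q$ has label $z'$, raising the associated register by one is improving if $p$ is even, and lowering it by one is improving if $p$ is odd. This takes at most $25^r$ statements per option, each conditioned on $p$ alone.

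Labels never change. In an improving cycle, a register that moves does so in both directions, so the associated parent also moves. Following such parents yields a directed cycle of retained options of length at most $n$. There is none, so the net is consistent.

*A closed subgraph.* Let $v$ be the function given by (a). Give an option score 1 exactly when it is retained and all its statements are respected. The mean score is at least $1-25^r\varepsilon-\eta$. Lemma 8 provides a closed vector, with sets $Z_q$. Let $H_0$ be the spanning subgraph of arcs whose color in this vector has score 1. It omits at most $rn(25^r\varepsilon+2\eta)=\gamma n$ arcs.

*Claim: every nonempty induced subgraph $H$ of $H_0$ contains a nonempty set $Y$ of at most $K$ vertices that has at most $\gamma|Y|$ in-neighbors in $H-Y$.*

Suppose the claim fails for $H$. Then $H$ contains a directed path with $s$ arcs. Otherwise a vertex together with its ancestors would be such a set $Y$.

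Consider any path $P=(q_0\leftarrow\dots\leftarrow q_s)$ in $H$. Let $R$ be the set of vertices whose directed distance to $P$ is exactly $s$. Suppose a set $X$ of at most $m+1$ vertices meets all paths from $R$ to $P$. Let $Y$ consist of the vertices that reach $P$ in $H-X$. All of them are at distance less than $s$ from $P$, so $s-m\le|Y|\le K$. Their outside in-neighbors lie in $X$, and $|X|\le\gamma|Y|$. This contradicts the choice of $H$.

By Menger's theorem there are $m+2$ vertex-disjoint paths from $R$ to $P$, each meeting $P$ only at its end. Discard those ending at $q_0$ or $q_1$, and keep the last $s$ arcs of each remaining path.

Let $\mathcal F$ consist of all $s$-arc paths of $H$, labeled from the sets $Z_q$ so that consecutive labels form options of score 1. Each is a gear tree with singleton nodes and empty setting. By closedness, the paths just found can be labeled starting from their ends on $P$. They give $m$ continuations with $h=1$ and disjoint new variables. This contradicts Lemma 7 and proves the claim.

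Now repeatedly take a set $Y$ as in the claim, delete its outside in-neighbors, and set $Y$ aside. At most $\gamma n$ vertices are deleted. Among the undeleted vertices, arcs of $H_0$ enter a set $Y$ only from earlier sets. So every strong component lies in one such set. Finally, delete the heads of the at most $\gamma n$ omitted arcs. ∎

### A.5 PROOF OF THEOREM 6

Assume $\varepsilon<1/2$, and put $\beta=\varepsilon/8$ and $W=\lceil64/\beta\rceil$. We first build a constant-size system of tables in which any substantial majority of the statements contains gears. We then lift this system to a large consistent net.

**Step 1: a base graph.** There is a set $Q$ of size $4r$, with two disjoint $r$-sets $P_q^1,P_q^2\subseteq Q\setminus\{q\}$ for each $q\in Q$, such that:

- **(B1)** For $q'\ne q$, neither $P_q^1$ nor $P_q^2$ is contained in $\{q'\}\cup P_{q'}^1\cup P_{q'}^2$.
- **(B2)** Every $S\subseteq Q$ with $|S|\ge\beta|Q|/8$ has a nonempty subset $S'$ with $|P_q^j\cap S'|\ge2$ for all $q\in S'$ and $j=1,2$.

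To see this, choose the pairs of sets independently at random, with $r$ large. Then (B1) fails with exponentially small probability.

If (B2) fails, we can empty $S$ by repeatedly removing a vertex that violates its condition. Let $S_1,S_2$ be the first and second halves of this order. Every $q\in S_1$ has $|P_q^j\cap S_2|\le1$ for some $j$. For fixed disjoint sets of linear size this has probability $e^{-\Omega(r^2)}$, and there are at most $4^{|Q|}$ pairs of sets.

**Step 2: tables.** Put $I=Q\times[W]$. For $i=(q,\ell)$, let $U_i^j=P_q^j\times[W]$ and $\Sigma_i=U_i^1\cup U_i^2\cup\{i\}$. We will choose a finite set $L$ and sign functions
$$\sigma_i^j:L^{U_i^j\cup\{i\}}\to\{+1,-1\}.$$
Let $E_i\subseteq L^{\Sigma_i}$ be the set where $\sigma_i^1=\sigma_i^2$. The *sign* of a point of $E_i$ is this common value.

A *pattern on $J\subseteq I$* is a set of constraints $(i,\omega,\chi)$, with $i\in J$, $\omega\in\{0,1\}^{\Sigma_i}$ and $\chi=\pm1$. We require that if two distinct constraints have the same $i$ and the same $\omega_i$, then their vectors $\omega$ differ both on $U_i^1$ and on $U_i^2$. Given elements $x_i^0,x_i^1\in L$ for all $i\in I$, write $x^\omega=(x_j^{\omega_j})_j$.

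**Lemma 9.** *One can choose $L$ and the signs so that each $E_i$ has density at least $1/2-\beta$, and so that the following holds. Whenever sets $K_i\subseteq E_i$ have mean density at least $1/4+\beta$ in the spaces $L^{\Sigma_i}$, there is a set $J$ with $|J|\ge\beta|I|/4$ on which every pattern is realizable. That is, there are elements $x_i^0,x_i^1$ such that, for every constraint $(i,\omega,\chi)$, the point $x^\omega$ lies in $K_i$ and has sign $\chi$.*

*Proof.* We use weak regularity [7] and a standard Cauchy–Schwarz count (compare [10]). Put
$$\delta=2^{-|I|}\beta/4,\qquad \eta_1=\delta^{2^{|I|}}/(|I|\,2^{|I|+1}).$$

A *cylinder* in $L^{\Sigma_i}$ is a set that ignores coordinate $i$, or ignores one coordinate from each of $U_i^1$ and $U_i^2$. A *cell* is an intersection of cylinders. Every cell is an intersection of boundedly many cylinders, one for each choice of ignored coordinates.

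Any two functions $f^\pm:L^{\Sigma_i}\to[0,1]$ admit a partition into at most $T$ cells whose conditional expectations $g^\pm$ satisfy
$$|\mathbb E[(f^\pm-g^\pm)1_B]|\le\eta_1\quad\text{for every cell }B. \tag{1}$$
Here $T$ is independent of $L$. Indeed, if $B$ violates (1), refine the partition by its cylinders. This raises $\|g^+\|_2^2+\|g^-\|_2^2$ by more than $\eta_1^2$, so it happens at most $2/\eta_1^2$ times.

Put $\eta_2=\beta/(2T)$. In $L^d$ there are at most $2^{d|L|^{d-1}}$ intersections of sets that each ignore a coordinate. By Hoeffding's inequality and a union bound, for large $L$ we can choose each $\sigma_i^j$ so that $|\mathbb E[\sigma_i^j1_B]|\le\eta_2$ for all such intersections $B$ in its domain.

Let $B$ be a cell. Once the coordinates $U_i^2$ are fixed, $B\cap\{\sigma_i^2=\chi\}$ is such an intersection for $\sigma_i^1$. Once $U_i^1$ is fixed, $B$ is one for $\sigma_i^2$. Hence
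$$\left|\Pr[B,\ \sigma_i^1=\sigma_i^2=\chi]-\tfrac14\Pr[B]\right|\le\eta_2. \tag{2}$$
Taking $B$ to be the whole space gives the density of $E_i$.

Now let $f_i^\pm$ indicate the points of $K_i$ with sign $\pm1$. Take $g_i^\pm$ as in (1), and put $h_i=\min(g_i^+,g_i^-)$. Summing (2) over the partition gives $\mathbb E\max(g_i^+,g_i^-)\le1/4+\beta/2$. So the mean of $\mathbb Eh_i$ over $i$ is at least $\beta/2$.

Draw $x\in L^I$ uniformly, and then select each $i$ independently with probability $h_i(x)$. With probability at least $\beta/4$, at least $\beta|I|/4$ indices are selected. Thus some $J$ of at least that size has $\mathbb EH\ge\delta$, where $H=\prod_{i\in J}h_i$.

Fix a pattern on $J$, and draw all $x_i^0,x_i^1$ independently and uniformly. All our functions lie in $[0,1]$, and no pair $(i,\omega)$ occurs twice in the pattern. Applying Cauchy–Schwarz once per coordinate gives
$$\mathbb E\prod_{(i,\omega,\chi)}g_i^\chi(x^\omega)\ \ge\ \mathbb E\prod_{\omega\in\{0,1\}^I}H(x^\omega)\ \ge\ \delta^{2^{|I|}}.$$

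Replace the factors $g$ by $f$ one at a time. When replacing the factor $(i,\omega,\chi)$, fix the random elements that do not occur in it. Every other factor ignores $x_i^{\omega_i}$, or ignores one coordinate of $x^\omega$ in each $U_i^j$:

- for the same index $i$, this is the definition of a pattern;
- for another index at the same vertex $q$, coordinate $i$ is absent;
- for an index at another vertex, it follows from (B1).

By taking level sets, the product of the other factors is therefore an average of indicators of cells. So (1) bounds the error of each replacement by $\eta_1$. There are at most $|I|2^{|I|}$ factors, and hence the final expectation is positive. ∎

**Step 3: the net.** Take a random $(M,D)$-lift of the hyperarcs with head $q$ and tails $P_q^1\cup P_q^2$. Choose $D\ge2$ by Lemma 8 for $\eta=\beta$. The colors are the tuples $(K_i)_{i\in\{q\}\times[W]}$ with $K_i\subseteq E_i$, scored by mean density.

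Call the elements of $Q\times[M]$ *sites*. Each site has $D$ options, and each option has $2r$ tail sites. Put $\theta=1/(2e|Q|Dr^2)$. Create $\lfloor\theta M\rfloor$ *guards*, and assign each option to an independent uniform guard.

Form an undirected multigraph by joining each site to the tails and the guard of each of its options. *Discard* a site if it lies on a cycle of length at most $c_0\log M$, counting double edges as cycles, or if it has a neighbor of degree greater than $\Delta_0$.

For suitable constants $c_0>0$ and $\Delta_0\ge2$, and all large $M$, we can fix a lift that satisfies Lemma 8 and has two further properties.

- **(L1)** At most a $\beta$ fraction of the sites is discarded.
- **(L2)** There is no nonempty set of at most $\theta M$ sites in which every member has an option with a tail from each of its two groups inside the set.

For (L1), the expected number of cycles of length $j$ is at most $C^j$ for a constant $C$. Indeed, there are $O(M)$ vertices, and each specified random edge has probability $O(1/M)$. So for small $c_0$, the expected number of sites on short cycles is $o(M)$. Each degree is a constant plus a sum of independent indicators, and this sum has bounded mean. So the probability that a site has a neighbor of degree above $\Delta_0$ tends to zero as $\Delta_0$ grows, uniformly in $M$. Markov's inequality then gives (L1) with probability at least 1/2.

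Property (L2) fails with probability at most
$$\sum_{1\le s\le\theta M}\binom{|Q|M}{s}\left(\frac{Dr^2s^2}{M^2}\right)^s\le\sum_{1\le s\le\theta M}\left(\frac{s}{2\theta M}\right)^s=o(1).$$

Each site $(q,z)$ has $W$ *main variables*, indexed by $\{q\}\times[W]$, with domain $L\cup\{\circ\}$. It also has a *selector* with domain $[D]$. Each guard is a variable with domain $[\Delta_0]$. Options of retained sites that share a guard are given distinct values of that guard. An option of a retained site is *active* if the site's selector names it and its guard has its value.

A main variable of a retained site has as parents the site's selector, its $D$ guards, and the main variables of all tails of its options. Let $i$ be its index. Consider any assignment to these parents under which an option is active and the main variables of its tails take values $u$ in $L$. For each $x$ with $(u,x)\in E_i$, state $x\succ\circ$ if the sign is $+1$, and $\circ\succ x$ otherwise.

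No other variable has parents or statements. There are $\Theta(M)$ variables, and all degrees and domain sizes are bounded in terms of $\varepsilon$.

**Step 4: consistency.** Along an improving cycle, selectors and guards are fixed, so at most $\theta M$ options are active. A main variable that moves must cross some pair $\{\circ,x\}$ in both directions. Then both $\sigma_i^1$ and $\sigma_i^2$ change at $x$, so a tail in each group also moves. The set of moving sites contradicts (L2).

**Step 5: extracting gears.** Suppose $v$ respects more than a $1/2+\varepsilon$ fraction of the statements.

Take an option of a retained site. Its *idle parents* are the guards and tail variables of the site's other options. Fix them so as to maximize the number of respected statements in which this option is active. Color the option by the resulting sets $K_i\subseteq E_i$ of respected statements. Give the options of discarded sites empty sets.

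All options of retained sites have equally many assignments to their idle parents, and all spaces $L^{\Sigma_i}$ have the same size. So the mean score is at least
$$(1/2+\varepsilon)(1/2-\beta)(1-\beta)\ge1/4+2\beta.$$
Lemma 8 gives a closed vector $(K_i)_{i\in I}$ of mean density at least $1/4+\beta$, with sets $Z_q$. Here we read $*$ as a tuple of empty sets.

Take $J$ from Lemma 9, and let $S$ consist of the vertices with at least eight indices in $J$. Since $|J|\le W|S|+8|Q|$, we have $|S|\ge\beta|Q|/8$. Take $S'$ from (B2).

For each $q\in S'$, arrange eight of its indices in $J$ as two registers of four bits. Encode a register value $y$ by setting its first $y$ bits to 1 and the others to 0. All unused indices get bit 0. For $j=1,2$, choose distinct vertices $p^j_{q,1},p^j_{q,2}\in P_q^j\cap S'$.

We define a pattern. For $q\in S'$, take an index $i$ in register $b$ of $q$, two register vectors $y_1,y_2\in\{0,\dots,4\}^2$, and a bit $e$. Let $\omega$ satisfy $\omega_i=e$, encode $y_{b'}$ at both $p^1_{q,b'}$ and $p^2_{q,b'}$ for $b'=1,2$, and vanish elsewhere. Require sign $+1$ exactly when $e=1$ and $y_b$ is even, or $e=0$ and $y_b$ is odd. Distinct pairs $(y_1,y_2)$ give vectors $\omega$ that differ in both groups, so this is a pattern. Let $x_i^0,x_i^1$ realize it, and use them to represent the bits 0 and 1.

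Call a site $(q,z)$ *live* if $q\in S'$ and $z\in Z_q$. For each live site, fix an option supplied by closedness. Its color is nonempty, so the site is retained. Its tails at $p^1_{q,b}$ and $p^2_{q,b}$ are live; call them its *$b$-drivers*.

The *local setting* of a live site activates this option, gives the idle parents their chosen values, and sets all main variables of the non-driver tails to bit 0.

Suppose the local setting is imposed and, for each $b$, the two $b$-drivers encode a common vector $y_b$. Then for every index $i$ of register $b$, the function $v$ respects $x_i^1\succ\circ\succ x_i^0$ when $y_b$ is even, and the reverse chain when $y_b$ is odd. Thus $v$ is strictly monotone in that register, in the direction required by Definition 3.

**Step 6: the trees.** Put $t=\lfloor(c_0\log M)/4\rfloor$, and take $M$ large enough that $t\ge4$.

For each live site, define sets of sites $B_w$, indexed by the words $w$ over $\{1,2\}$ of length at most $t$. The set $B_\emptyset$ consists of the site itself. The set $B_{wb}$ consists of the $b$-drivers of all members of $B_w$.

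The main variables of $B_w$ form one node, and all its sites encode the same register vector. The node $B_{wb}$ drives register $b$ of $B_w$. The setting is the union of the local settings at depths below $t$. Mark register 1 of the root.

In this exploration, even when it is continued to depth $2t$, no site or guard is encountered twice. This includes non-driver tails and idle parents. A first repetition would give a cycle of length at most $4t$ through a retained site.

Hence the nodes and local settings are pairwise disjoint. Raising a register of a node raises it at each of the node's sites in turn, so Step 5 shows that we have a gear tree. Let $\mathcal F$ be the family of these trees, one for each live site.

Each word $w$ of length $t$ that begins with 1 gives a continuation. Split $B_w$ into its $2^t\le4^{t-2}$ sites, and attach to each site its own tree from $\mathcal F$. Since there are no repetitions up to depth $2t$, these $2^{t-1}$ continuations are valid and have pairwise disjoint new variables.

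By Lemma 7, every GA representation of $v$ has a factor with at least $\sqrt{2^{t-1}/5}=M^{\Omega(1)}$ variables. The net has $n=\Theta(M)$ variables, so this exceeds $n^c$ for a constant $c>0$ and all large $M$. ∎
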